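# Dimension-free Higher-order Particle Filtering in Near-linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle filter tracks the posterior of a state-space model with $N$ weighted points and returns a positive, unbiased estimate of the marginal likelihood. Standard filters have mean squared error (MSE) of order $1/N$. Sequential quasi-Monte Carlo does better, but its proven gain vanishes as the state dimension grows. For static integrals, by contrast, $r$ mixed derivatives allow an MSE of nearly $N^{-1-2r}$ in any dimension. We close this gap with two samplers that need only a black-box simulator and keep the filter online, positive, and exactly unbiased. For mixing models, CALIBRATE attains MSE $N^{-1-2r+\alpha}$ for every order $r$ and every $\alpha>0$, uniformly in time. Without any mixing or density assumption, BALANCE attains $N^{-3+\alpha}$ for $r=1$. When the importance of the coordinates decays geometrically, the constants are independent of the dimension $D$ and each step takes $O(ND+N^{1+\alpha})$ time. A matching lower bound shows that no algorithm can improve the exponent $1+2r$.

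## 1 Introduction

Inference and learning in sequential latent variable models rely heavily on particle filters. Their likelihood estimates drive pseudo-marginal MCMC (Andrieu et al., 2010) and serve as variational training objectives (Maddison et al., 2017). Both uses need an estimate that is nonnegative and unbiased, a combination that cannot in general be restored afterwards (Jacob & Thiery, 2015). The standard filter has both properties but converges slowly. With $N$ particles and $T$ observations its relative variance is of order $T/N$ (Cérou et al., 2011), so a usable estimate costs order $T^2$ simulations.

Static integration can be much faster. Scrambled nets have MSE $\widetilde O(N^{-3})$ on functions with one mixed derivative (Owen, 1997), and higher-order nets have MSE $\widetilde O(N^{-1-2r})$ with $r$ mixed derivatives (Dick, 2011). Quasi-Monte Carlo error bounds also become dimension-free when the coordinates have decaying importance (Sloan & Woźniakowski, 1998).

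Gerber & Chopin (2015) introduced sequential quasi-Monte Carlo (SQMC) to bring these gains to filtering and proved an MSE of $o(1/N)$. Li et al. (2022) obtained $O(N^{-1-4/(d(d+4))})$ in state dimension $d\ge2$. This left open whether an efficient particle filter can match the static rates, and whether it can do so in high dimension.

**Problem setup.** The model is a sequence of simulators $\Gamma_t:[0,1)^D\to[0,1)^d$ and bounded likelihood weights $G_t:[0,1)^D\to(0,\infty)$, where $D=d+s$. Each takes an argument $z=(x,u)$ made of the previous state $x\in[0,1)^d$ and uniform noise $u\in[0,1)^s$. The pair $(\Gamma_1,G_1)$ encodes the initial law and ignores $x$. Define

$$Q_tf(x)=\int G_t(x,u)f(\Gamma_t(x,u))\,du,\qquad Z_T=Q_1\cdots Q_T1,\qquad \eta_Tf=\frac{Q_1\cdots Q_Tf}{Z_T}.$$

We wish to estimate the marginal likelihood $Z_T$ and the filter $\eta_T$ online, using $O(N)$ evaluations of each pair $(\Gamma_t,G_t)$.

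**Our contributions.** We answer both questions affirmatively.

1. For mixing models, CALIBRATE has MSE $N^{-1-2r+\alpha}$ for every order $r$ of mixed smoothness, uniformly in time. The bound is dimension-free whenever the coordinate weights are summable (Thm. 2 and Cor. 1).
2. BALANCE has MSE $N^{-3+\alpha}$ for $r=1$ with no mixing assumption, so it covers degenerate and partly deterministic dynamics (Thms. 3 and 4).
3. These exponents are optimal among all algorithms, including biased and offline ones (Thm. 5).

Both samplers take $O(ND+N^{1+\alpha})$ time when the weights decay faster than any polynomial. In fixed dimension, CALIBRATE takes $N\,\mathrm{polylog}\,N$ time.

Besides SQMC, the closest filters are the quasi-Monte Carlo filter of Fearnhead (2005), which costs $O(N^2)$ per step, and sequential kernel herding (Lacoste-Julien et al., 2015), whose $O(N^{-2})$ MSE guarantee requires a finite-dimensional function space. Recombination (Litterer & Lyons, 2012) matches moments on local patches, whose number grows exponentially with the dimension. Iterated twisting (Guarniero et al., 2017) reduces likelihood variance but needs backward passes over the data. We credit individual techniques where they are used. Sec. 2 gives definitions, Secs. 3 and 4 present the samplers, and Sec. 5 proves optimality. Proofs appear in the appendices.

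**Notation.** We write $\mu F=\int F\,d\mu$. The symbol $\|\cdot\|$ denotes the Euclidean, operator, or Lebesgue $L^2$ norm, and $\|\cdot\|_*$ denotes the nuclear norm. Runtimes count real arithmetic operations, floors, and uniform or Gaussian draws. Constants $C,c>0$ may change between lines. In the upper bounds, $N$ is even and exceeds a constant with the same dependencies as $C$.

## 2 Samplers, Smoothness, and Features

Our filters differ from the standard one in a single subroutine.

**Definition 1 (Sampler).** A *sampler* takes a finitely supported probability measure $\mu$ on $[0,1)^d$. It returns a random, finitely supported measure $\hat\nu$ on $[0,1)^D$ with positive weights and $\mathbb E\hat\nu=\nu$, where $\nu=\mu\otimes\mathrm{Leb}$.

> **Algorithm 1: FILTER**
>
> Let $\hat\eta_0$ be the empirical measure of $N$ independent uniform points, and let $\hat Z_0=1$. For $t=1,2,\dots$:
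> 1. Apply the sampler to $\hat\eta_{t-1}$ to obtain $\hat\nu_t$, whose mean is $\nu_t=\hat\eta_{t-1}\otimes\mathrm{Leb}$.
> 2. Set $\hat Z_t=\hat Z_{t-1}\,\hat\nu_tG_t$ and $\hat\eta_tf=\hat\nu_t(G_t\cdot f\circ\Gamma_t)/\hat\nu_tG_t$.

For every sampler $\hat Z_T>0$, and the tower rule gives $\mathbb E[\hat Z_T\hat\eta_Tf]=Z_T\eta_Tf$. For bounds that are uniform in time we use a standard strong mixing condition (cf. Del Moral & Guionnet, 2001).

**Definition 2 (Mixing model).** For $\kappa\ge2$, a model is *$\kappa$-mixing* if each $Q_t$ has a Lebesgue density $q_t(x,y)$ and both $G_t$ and $q_t$ take values in $[1/\kappa,\kappa]$. We then let $\mathcal G$ be the set of functions $G_t$ and $G_t(\cdot)\,q_{t+1}(\Gamma_t(\cdot),y)$, over all $t$ and $y$.

Our algorithms never evaluate $q_t$.

**Definition 3 (Weighted mixed smoothness).** Given weights $\gamma_1,\dots,\gamma_D\in(0,1]$ and an integer $r\ge1$, let

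$$\|F\|_r^2=\sum_{a\in\{0,\dots,r\}^D}\|\partial^aF\|^2\prod_{j:a_j>0}\gamma_j^{-2r},\qquad \|F\|_{1,\infty}=\max_{a\in\{0,1\}^D}\|\partial^aF\|_\infty\prod_j\gamma_j^{-a_j}.$$

Each norm is infinite unless the derivatives in it are continuous.

**Example 1 (A nonlinear model in any dimension).** Let $s=d$, and let $\vartheta,\theta_1,\dots,\theta_d$ be vectors whose $i$-th entries are at most $2^{-i}$ in magnitude. Given observations $o_t\in[-Y,Y]$, set

$$\Gamma_t(x,u)_j=u_j+2^{-j-1}\sin\langle\theta_j,x\rangle\,u_j(1-u_j),\qquad G_t=e^{-(o_t-\langle\vartheta,\Gamma_t\rangle)^2/2},$$

with $x=0$ at $t=1$. Give $x_j$ and $u_j$ the weight $(2/3)^{j/(2r)}$. As App. A.2 shows, $\kappa$ and $\sup_{F\in\mathcal G}\|F\|_r$ are then bounded independently of $d$. ∎

Both samplers use a sparse tensor basis of multiwavelets (Alpert, 1993). Fix an integer $p\ge1$. On $[0,1)$, let $V_0$ be the constants. For $j\ge1$, let $V_j$ be the piecewise polynomials of degree less than $p$ on dyadic intervals of length $2^{-j}$. Put $W_0=V_0$ and $W_j=V_j\ominus V_{j-1}$. For $j\geq1$, the space $W_j$ has an orthonormal basis of mean-zero functions, each supported on a dyadic interval of length $2^{1-j}$, with at most $2p$ functions per interval.

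For $\ell\in\mathbb N_0^D$, let $v(\ell)=\{j:\ell_j>0\}$ and $|\ell|=\sum_j\ell_j$, and let $\Pi_\ell$ be the orthogonal projection onto $W_\ell=\bigotimes_jW_{\ell_j}$. For $M\ge1$, define

$$\omega(\ell)=\prod_{j\in v(\ell)}\frac{2^{\ell_j}}{6\gamma_j},\qquad \Lambda=\{\ell:\omega(\ell)\le M\},\qquad V=\bigoplus_{\ell\in\Lambda}W_\ell.$$

The set $\Lambda$ is computed once in advance. Let $\phi(z)$ be the vector of orthonormal tensor basis functions of $V$, and let $\mathrm{dist}(F)=\min_{g\in V}\|F-g\|$. We measure the size and sparsity of $\phi$ by

$$K=\sum_{\ell\in\Lambda}p^{2|v(\ell)|}2^{|\ell|},\qquad k=\sum_{\ell\in\Lambda}(6p)^{|v(\ell)|}.$$

A noise coordinate is *active* if $\phi$ depends on it, and $s'$ is the number of active coordinates. A *cell* is a set $\{x\}\times I$, where $I\subseteq[0,1)^s$ is a dyadic box.

**Lemma 1 (Properties of the features).**

(a) We have $\|\phi(z)\|^2\le K$, $\dim V\le K$, and $1+s'\le\min(k,D)$. The value of $\phi$ at a point, or its average over a cell, has at most $k$ nonzero entries and can be computed in $O_p(k)$ time.

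(b) If $1\le r<p$, then $\mathrm{dist}(F)\le M^{-r}\|F\|_r$.

(c) For $\alpha\in(0,1]$, let $S=\sum_{\ell}(6p)^{|v(\ell)|}\omega(\ell)^{-\alpha}$. Then

$$K\le M^{1+\alpha}\prod_j\Big(1+\frac{36p^2\gamma_j}{2^\alpha-1}\Big),\qquad k\le M^\alpha S,\qquad S\le\prod_j\Big(1+\frac{36p\gamma_j^\alpha}{2^\alpha-1}\Big).$$

## 3 CALIBRATE

CALIBRATE draws independent particles, as the standard filter does, and changes only their weights. Each half of the sample is reweighted to cancel the error that the other half makes in the mean of $\phi$. This is the weight form (Deville & Särndal, 1992) of control variates with sample splitting (Avramidis & Wilson, 1993). Regression on a growing space is known to accelerate static integration (Portier & Segers, 2019), with weights that are positive with high probability (Migliorati & Nobile, 2022).

We need weights that are always positive, and clipping them would introduce bias. We therefore reveal the random bits of one half in rounds. This writes its error as a sum of conditionally *symmetric* increments. Discarding a symmetric increment because of its magnitude introduces no bias.

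> **Algorithm 2: CALIBRATE**
>
> **Input:** $\mu=\sum_{a=1}^N\mu_a\delta_{x_a}$, features $\phi$, and a parameter $\beta\ge2$.
>
> Set $n=N/2$, $b=\lceil(2p+3)\log_2N\rceil$, $R=b(1+s')$, and $J=\lceil p\beta^2\log N\rceil$.
> 1. Partition $[0,1)$ into intervals of lengths $\mu_a$, and let $x(\cdot)$ equal $x_a$ on the $a$-th interval. Draw independent uniform $(\xi_i,U_i)$ and set $z_i=(x(\xi_i),U_i)$ for $i\le N$. Let $\tilde\xi_i$ be $\xi_i$ truncated to $b$ binary digits.
> 2. Define, without forming them, $\Sigma'=\frac1n\sum_{i>n}\phi(z_i)\phi(z_i)^\top$ and $H=\beta^{-1}\sum_{j=0}^{J-1}(I-\Sigma'/\beta)^j$.
> 3. In each of $R$ rounds, reveal one digit of every particle $i\le n$: first $b$ digits of $\xi_i$, then $b$ digits of each active coordinate of $U_i$. Let $m_j$ be the conditional mean of $\frac1n\sum_{i\le n}\phi(x(\tilde\xi_i),U_i)$ given the first $j$ rounds.
> 4. For each $i>n$, start from $c_i=0$. For $j=1,\dots,R$, let $\Delta=\phi(z_i)^\top H(m_j-m_{j-1})$, and add $\Delta$ to $c_i$ if $|c_i|+|\Delta|\le\frac12$.
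> 5. Repeat steps 2–4 with the two halves exchanged.
>
> **Return** $\hat\nu=\frac1N\sum_i(1-c_i)\delta_{z_i}$.

### 3.1 Error and runtime of CALIBRATE

Our first result, proved in App. B, shows that CALIBRATE incurs Monte Carlo error only on the part of a function that lies outside $V$.

**Theorem 1 (Error and runtime of CALIBRATE).** There are constants $C_0,C$, depending only on $\beta$ and $p$, for which the following holds whenever $N\ge C_0K\log N$. CALIBRATE is a sampler, its weights lie in $[\frac1{2N},\frac3{2N}]$, and its runtime is at most $C(ND+Nk\min(k,D)\log^2N)$. If in addition

$$\tfrac2\beta I\preceq\nu(\phi\phi^\top)\preceq\tfrac\beta2I,\tag{1}$$

then every bounded $F$ satisfies

$$\mathbb E(\hat\nu F-\nu F)^2\le\frac CN\min_{g\in V}\nu\big((F-g)^2\big)+CN^{-2p}\|F\|_\infty^2.$$

The weights do not depend on $F$. This matters in filtering, where the relevant $F$ depends on observations that have not yet arrived.

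### 3.2 Filtering guarantees for CALIBRATE

In a mixing model, the dynamics restore condition (1) at every step with high probability. We set $\beta=12\kappa^4$ and take $C_0$ large in terms of $\kappa$ and $p$. We let $M$ be the largest power of two in $[1,N]$ with $C_0K\log N\le N$. The next two results are proved in App. C.

**Theorem 2 (Filtering guarantees for CALIBRATE).** Consider a $\kappa$-mixing model and a function $f$ with $|f|\le1$. Let $\mathcal G_f=\mathcal G\cup\{G_T\cdot f\circ\Gamma_T\}$ and

$$\varepsilon^2=N^{-1}\sup_{F\in\mathcal G_f}\mathrm{dist}(F)^2+N^{-2p}.$$

For a constant $C$ depending only on $\kappa$ and $p$,

$$\mathbb E(\hat\eta_Tf-\eta_Tf)^2\le C\varepsilon^2,\qquad \mathrm{Var}\frac{\hat Z_T}{Z_T}\le e^{CT\varepsilon^2}-1,\qquad 0\le\log Z_T-\mathbb E\log\hat Z_T\le CT\varepsilon^2.$$

**Corollary 1 (Dimension-free rates of every order).** Suppose also that $\|F\|_r\le B$ on $\mathcal G_f$, where $1\le r<p$ and $B\ge1$. For every $\alpha\in(0,1]$,

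$$\varepsilon^2\le CB^2N^{-1-2r+\alpha},$$

where $C$ depends only on $\kappa,p,\alpha$, and a bound on $\sum_j\gamma_j$. Each step takes $O(ND+N^{1+3\alpha})$ time, with a constant depending only on $\kappa,p,\alpha$, and a bound on $\sum_j\gamma_j^\alpha$.

For fixed $D$ and arbitrary weights, $\varepsilon^2=O(B^2N^{-1-2r}\log^{2r(D+1)}N)$ and each step takes $O(N\log^{D+2}N)$ time.

**Remark 1 (Adaptation to smoothness).** For given weights, a single run attains these rates for all $r<p$. With no smoothness, Thm. 2 still gives the Monte Carlo rate. When all weights equal one, $V$ contains the piecewise constants on a grid of width $O(M^{-1/D})$. Uniformly Lipschitz $\mathcal G_f$ therefore gives $\varepsilon^2=\widetilde O(N^{-1-2/D})$. For $s=d$, the exponent $1+1/d$ already exceeds the $1+4/(d(d+4))$ of Li et al. (2022).

**Remark 2 (Cheaper likelihood estimates).** Under Cor. 1, constant relative variance costs $T^{1+1/(1+2r)+o(1)}$ model evaluations. For $r=1$ this is $T^{4/3+o(1)}$, compared with $T^2$ for the standard filter.

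## 4 BALANCE

Without mixing, the particles may lie on an arbitrary set and (1) can fail. Our second sampler handles every input. It represents $\nu$ by weighted cells, each standing for its uniform distribution. It alternates between bisecting every cell and reducing the number of cells with a routine HALVE.

HALVE is a random walk on the weights, related to the cube method (Deville & Tillé, 2004) and the walk of Lovett & Meka (2015). Its variance is bounded by a ridge regression loss, as in Harshaw et al. (2024). We use symmetric steps so that the errors of successive halvings add in variance, a technique of Shetty et al. (2022).

We take $p=1$ and let $M$ be the largest power of two in $[1,N]$ with $K\le N/4$. Let $\psi$ be $\phi$ with the block $W_\ell$ multiplied by $\sqrt M\,2^{-|\ell|}$. Write $\bar\psi_i$ and $\bar F_i$ for averages over cell $i$.

> **Algorithm 3: BALANCE**
>
> **Input:** $\mu=\sum_a\mu_a\delta_{x_a}$ with at most $3N$ atoms.
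> 1. Divide each weight $N\mu_a$ equally among $\lceil N\mu_a\rceil$ copies of the cell $\{x_a\}\times[0,1)^s$. Run HALVE.
> 2. For each active coordinate, repeat $\lceil\log_2N\rceil$ times: bisect every cell in that coordinate, give each part half of the weight, and run HALVE.
> 3. Draw one uniform point $z_i$ in each cell and **return** $\frac1N\sum_iw_i\delta_{z_i}$, where $w_i$ is the cell's weight.
>
> **HALVE.** Call cell $i$ *free* if $N^{-3}\le w_i<1$. While more than $N$ cells are free:
> - Let $A$ have rows $w_i\bar\psi_i^\top$ over the free cells. Build $L\approx(I+AA^\top)^{-1}$ by Lem. 2.
> - Draw a standard Gaussian vector $g$ and set $y=PLg$, where $P$ projects orthogonally to the vector of free weights.
> - Update each free weight by $w_i\leftarrow w_i(1+\tau y_i)$, where $\tau=1/(2\max(1,\|y\|_\infty))$.
>
> Finally, choose one of the cells with $w_i<N^{-3}$ in proportion to its weight. Give it their total weight and delete the others.

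### 4.1 Error and runtime of BALANCE

The scaling of $\psi$ gives every block of $A$ nuclear norm $O(N)$. This permits a fast ridge solve however the points are arranged. The proof of the next result is in App. D.

**Theorem 3 (Error and runtime of BALANCE).** Fix $\alpha\in(0,1)$. BALANCE is a sampler, returns at most $3N$ atoms, and has expected runtime at most $C(ND+N^{1+4\alpha})$. For every input and every $F$,

$$\mathbb E(\hat\nu F-\nu F)^2\le CN^{-3+6\alpha}\|F\|_{1,\infty}^2.$$

Here $C$ depends only on $\alpha$ and a bound on $\sum_j\gamma_j^\alpha$.

### 4.2 Filtering guarantees for BALANCE

For $t\le t'$, define $F^f_{t,t'}=G_t\cdot(Q_{t+1}\cdots Q_{t'}f)\circ\Gamma_t$. The following result is proved in App. E.

**Theorem 4 (Filtering guarantees for BALANCE).** Let $|f|\le1$ and $\bar f=f-\eta_Tf$. Suppose that, for all $t\le t'\le T$,

$$Z_{t-1}\|F^1_{t,t'}\|_{1,\infty}\le BZ_{t'}\quad\text{and}\quad Z_{t-1}\|F^{\bar f}_{t,T}\|_{1,\infty}\le BZ_T,$$

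where $Z_0=1$. Let $\varepsilon^2=CB^2N^{-3+6\alpha}$ with $C$ as in Thm. 3. Then

$$\mathrm{Var}(\hat Z_T/Z_T)\le e^{T\varepsilon^2}-1,\qquad \mathbb E(\hat\eta_Tf-\eta_Tf)^2\le9\,(e^{T\varepsilon^2}-1).$$

**Remark 3 (No transition density is needed).** For fixed $D$ and $T$, the constant $B$ is finite whenever $\Gamma_t$, $G_t$, and $f$ have bounded continuous derivatives up to order $D$. Some state coordinates may be deterministic functions of the previous state.

## 5 Optimality

Our last result, proved in App. F with the bump construction of Bakhvalov (1959), shows that the exponents are sharp already in one dimension.

**Theorem 5 (Lower bounds).** Let $d=s=1$, $\gamma=(1,1)$, and $f(x)=x$. Consider the 2-mixing models with $\|F\|_r\le2$ on $\mathcal G_f$. There is $c_r>0$ such that every randomized algorithm satisfies the following in the worst case over these models.

(a) If it makes at most $NT$ model evaluations, then $\mathbb E(\hat Z_T/Z_T-1)^2\ge c_r\min(1,TN^{-1-2r})$.

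(b) If it evaluates $(\Gamma_T,G_T)$ at most $N$ times, then its MSE for $\eta_Tf$ is at least $c_rN^{-1-2r}$.

For $r=1$, the hard models also satisfy the hypotheses of Thm. 4 with an absolute constant $B$.

## 6 Discussion and Conclusions

An online, positive, unbiased particle filter can match the optimal exponents of static integration under mixed smoothness. With rapidly decaying coordinate weights, it does so in near-linear time and with error independent of the dimension.

These results concern new filters and do not determine the rate of SQMC itself. They also do not address weight degeneracy when every coordinate is strongly observed, since $\kappa$ and $B$ then grow with the dimension. We have not optimized our constants, which are large. The main remaining question is whether orders $r>1$ can be reached in near-linear time without mixing.

## Appendix

We use the following form of the matrix Chernoff bound (Tropp, 2012, Thm. 1.1). Let $X_1,\dots,X_n$ be i.i.d. $m\times m$ matrices with mean $\Sigma\succ0$ and $0\preceq X_i\preceq\rho\Sigma$. Then

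$$\mathbb P\Big(\tfrac12\Sigma\preceq\tfrac1n\textstyle\sum_iX_i\preceq\tfrac32\Sigma\Big)\ge1-2me^{-n/(10\rho)}.\tag{2}$$

## A Proofs for Sec. 2

### A.1 Proof of Lem. 1: Properties of the features

**Part (a).** The squares of the first $p$ orthonormal Legendre polynomials on $[0,1]$ sum to at most $p^2$. Hence the squares of an orthonormal basis of $W_j\subseteq V_j$ sum to at most $p^22^j$. Multiplying over coordinates and summing over $\Lambda$ gives $\|\phi\|^2\le K$. Thus $\dim V=\int\|\phi\|^2\le K$.

A mean-zero basis function has nonzero average on a dyadic interval only if its supporting interval contains that interval. So each $\ell$ contributes at most $(2p)^{|v(\ell)|}$ nonzero entries, each a product of $|v(\ell)|$ explicit factors. Finally, $1+s'\le1+\sum_{\ell\in\Lambda}|v(\ell)|\le k$, and $1+s'\le D$.

**Part (b).** We first show that, in one dimension,

$$\sum_{j\ge1}4^{rj}\|\Pi_jf\|^2\le36^r\sum_{i=1}^r\|f^{(i)}\|^2.\tag{3}$$

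For $j=1$ we have $\|\Pi_1f\|\le\|f-f(0)\|\le\|f'\|$. Now let $j\ge2$. Expand $f^{(r)}=\sum_{i\ge0}g_i$ in Haar levels, with $g_i$ constant on dyadic intervals of length $2^{-i}$. Let $\mathcal I$ denote integration from $0$. Then $f-\sum_i\mathcal I^rg_i$ is a polynomial of degree less than $r$.

Since $r<p$, this polynomial and all $\mathcal I^rg_i$ with $i<j$ lie in $V_{j-1}$, so $\Pi_j$ annihilates them. For $i\ge j$, the function $\mathcal Ig_i$ vanishes at multiples of $2^{1-i}$, so $\|\mathcal Ig_i\|\le2^{1-i}\|g_i\|$. Taylor approximation on each interval of length $2^{1-j}$ then gives

$$\|\Pi_j\mathcal I^rg_i\|\le2^{(1-j)(r-1)}\,2^{1-i}\|g_i\|.$$

Therefore $2^{rj}\|\Pi_jf\|\le2^r\sum_{i\ge j}2^{j-i}\|g_i\|$. By Young's convolution inequality, the terms $j\ge2$ in (3) sum to at most $4^{r+1}\|f^{(r)}\|^2$. Since $4^r+4^{r+1}\le36^r$, this proves (3).

For each $v\subseteq\{1,\dots,D\}$, apply (3) successively in the coordinates of $v$, and use that $\Pi_0$ is a contraction in the others. Summing over $v$ gives $\sum_\ell\omega(\ell)^{2r}\|\Pi_\ell F\|^2\le\|F\|_r^2$. The claim follows because $\mathrm{dist}(F)^2=\sum_{\omega(\ell)>M}\|\Pi_\ell F\|^2$.

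**Part (c).** Bound the indicator of $\Lambda$ by $(M/\omega(\ell))^{1+\alpha}$ in $K$ and by $(M/\omega(\ell))^\alpha$ in $k$. The resulting sums factor over coordinates. Their $j$-th factors are $1+p^2(6\gamma_j)^{1+\alpha}/(2^\alpha-1)$ and $1+6p(6\gamma_j)^\alpha/(2^\alpha-1)$, respectively. ∎

### A.2 Proof of Ex. 1: A nonlinear model in any dimension

Write $a_j(x)=2^{-j-1}\sin\langle\theta_j,x\rangle$. A change of variables gives

$$q_t(x,y)=e^{-(o_t-\langle\vartheta,y\rangle)^2/2}\prod_j\big(1+2a_j(1-2y_j)+a_j^2\big)^{-1/2}.$$

Each bracket equals $(1+a_je^{i\varphi})(1+a_je^{-i\varphi})$, where $\cos\varphi=1-2y_j$. Its modulus thus lies between $(1-|a_j|)^2$ and $(1+|a_j|)^2$, also for complex $|a_j|<1$. This bounds $\kappa$ in terms of $Y$.

Now let $x_j$ and $u_j$ move a complex distance at most $\rho_j=(3/2)^j/12$ from real values. Each $\langle\theta_j,x\rangle$ moves by at most $1/4$, so $|a_j|\le2^{-j}$, and $(\Gamma_t)_j$ moves by at most $4\rho_j$. Hence $\langle\theta_j,\Gamma_t\rangle$ and $\langle\vartheta,\Gamma_t\rangle$ move by at most $1$, and $|a_j(\Gamma_t)|\le2^{-j}$.

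Every $F\in\mathcal G$ is therefore holomorphic on this region and bounded by an absolute constant. Cauchy's estimates give

$$\|F\|_r^2\le C\prod_{j\ge1}\Big(1+(3/2)^j\sum_{i=1}^r(i!)^2\rho_j^{-2i}\Big)^2<\infty.\qquad∎$$

## B Proof of Thm. 1: Error and runtime of CALIBRATE

Let $P$ and $P'$ be the empirical measures of the first and second halves, and let $\Sigma=\nu(\phi\phi^\top)$.

**Positivity and unbiasedness.** Step 4 enforces $|c_i|\le\frac12$. A particle's conditional mean before a round is the average of its two possible conditional means afterwards. Flipping all digits of round $j$ therefore negates $m_j-m_{j-1}$.

Condition on the second half and on the earlier rounds. The accepted increment $\Delta\,\mathbf 1\{|c_i|+|\Delta|\le\frac12\}$ is an odd function of a symmetric variable, so it has mean zero. Hence $\mathbb E[c_iF(z_i)]=0$ for $i>n$, and likewise for $i\le n$. Since each $z_i$ has law $\nu$, we obtain $\mathbb E\hat\nu=\nu$.

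**Runtime.** In the first $b$ rounds, $m_j$ is a weighted sum of the vectors $\int\phi(x_a,u)\,du$. We find its weights in $O(N\log N)$ time by merging the revealed dyadic intervals with the breakpoints of $x(\cdot)$. In later rounds, $m_j$ is an average of $n$ cell averages. By Lem. 1(a), either sum takes $O(Nk)$ time.

Applying $H$ to one vector takes $O(JNk)$ time, and all values of $\Delta$ in that round then take $O(Nk)$ time. There are $O(\min(k,D)\log N)$ rounds, and step 1 takes $O(ND+N\log N)$ time.

**Truncation error.** For $i\le n$, let $\tilde\phi_i$ be the conditional mean of $\phi(x(\tilde\xi_i),U_i)$ after all rounds. We have $x(\tilde\xi_i)\ne x(\xi_i)$ with probability at most $N2^{-b}$.

A unit-norm function in $V_j$ has a piecewise derivative of norm at most $C2^j$. For $j\le b$, averaging it over dyadic intervals of length $2^{-b}$ thus changes it by at most $C2^{j-b}$ in $L^2$. For a product of unit-norm factors, the squared change is at most the sum of their squared changes. For $\ell\in\Lambda$, that sum is at most $C4^{|\ell|-b}\le CK^24^{-b}$. Since $K\le N$,

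$$\mathbb E\|\tilde\phi_i-\phi(z_i)\|^2\le C(KN2^{-b}+K^34^{-b})\le CN^{-2p}.\tag{4}$$

Let $e=(P-\nu)\phi$ and $\tilde e=m_R-m_0$. Then $\tilde e-e$ is the centered average of the i.i.d. vectors in (4), so $\mathbb E\|\tilde e-e\|^2\le CN^{-2p}$.

**Increments are rarely discarded.** Assume (1), and let $\mathcal E=\{\frac12\Sigma\preceq\Sigma'\preceq\frac32\Sigma\}$. Since $\phi\phi^\top\preceq\beta K\Sigma$, inequality (2) gives $\mathbb P(\mathcal E^c)\le N^{-2p}$ for large $C_0$. On $\mathcal E$ we have $\beta^{-1}I\preceq\Sigma'\preceq\beta I$, and so

$$\|H\|\le\beta,\qquad \|H-\Sigma'^{-1}\|\le\beta(1-\beta^{-2})^J\le\beta N^{-p}.$$

Condition on a second half in $\mathcal E$. Fix $i>n$ and let $h=H\phi(z_i)$, so that $\|h\|^2\le\beta^2K$. The martingale $h^\top(m_j-m_0)$ ends at an average of $n$ independent centered variables. These are bounded by $2\beta K$ and, by (4), have variance at most $2h^\top\Sigma h+C\|h\|^2N^{-2p}\le CK$.

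Bernstein's moment generating function bound and Doob's maximal inequality give

$$\mathbb P\big(\max_j|h^\top(m_j-m_0)|>\tfrac16\big)\le2e^{-n/(CK)}.$$

If this maximum is at most $\frac16$, every increment has magnitude at most $\frac13$ and none is discarded. By a union bound, with probability at least $1-2N^{-2p}$, the event $\mathcal E$ holds and $c_i=\phi(z_i)^\top H\tilde e$ for all $i>n$. Call this the good event.

**Error.** Scale so that $\|F\|_\infty=1$. The error $\hat\nu F-\nu F$ is the average of

$$E_1=(P-\nu)F-\tfrac1n\textstyle\sum_{i>n}c_iF(z_i)$$

and its counterpart with the halves exchanged, so it suffices to bound $\mathbb EE_1^2$. Since $|E_1|\le3$, the complement of the good event contributes at most $CN^{-2p}$.

On $\mathcal E$, define $\theta=HP'(F\phi)$, $\theta^*=\Sigma'^{-1}P'(F\phi)$, and $g^*=\phi^\top\theta^*$. Cauchy–Schwarz gives $\|P'(F\phi)\|\le\sqrt\beta$. Thus $\|\theta\|\le C$ and $\|\theta-\theta^*\|\le CN^{-p}$. On the good event,

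$$E_1=(P-\nu)(F-g^*)+(\theta^*-\theta)^\top e+\theta^\top(e-\tilde e).$$

Given any second half in $\mathcal E$, the right side has second moment at most $3\nu((F-g^*)^2)/n+CN^{-2p}$.

We finish with a least squares stability argument, as in Cohen et al. (2013). For $g\in V$, the function $g^*-g$ is the $L^2(P')$ projection of $F-g$ onto $V$. On $\mathcal E$,

$$\nu((g^*-g)^2)\le2P'((g^*-g)^2)\le2P'((F-g)^2).$$

Taking expectations gives $\mathbb E[\mathbf 1_{\mathcal E}\,\nu((F-g^*)^2)]\le6\nu((F-g)^2)$, which completes the proof. ∎

## C Proofs of Thm. 2 and Cor. 1: Filtering guarantees for CALIBRATE

Let $\mathcal H_t$ be the history through step $t$, with $\mathcal H_{-1}$ trivial.

### C.1 The error of one step

Since $G_t,q_t\in[1/\kappa,\kappa]$, the law of $\Gamma_t(x,U)$ has a density in $[\kappa^{-2},\kappa^2]$. Given $\mathcal H_{t-2}$, the atoms $x_i$ of $\hat\eta_{t-1}$ are therefore i.i.d. with a density in this range. Their weights are dependent but always lie in $[\frac1{3\kappa^2N},\frac{3\kappa^2}N]$.

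The matrices $\int\phi\phi^\top(x_i,u)\,du$ are at most $KI$, and their mean lies between $\kappa^{-2}I$ and $\kappa^2I$. By (2) and the bounds on the weights, $\nu_t$ satisfies (1) with conditional probability at least $1-N^{-2p}$. Moreover, $\mathbb E[\nu_th\mid\mathcal H_{t-2}]\le3\kappa^4\int h$ for every fixed $h\ge0$.

Apply Thm. 1 with $g$ equal to the $L^2$ projection of $F$ onto $V$. When (1) fails, bound the error by $3\|F\|_\infty$. For every fixed bounded $F$, this gives

$$\mathbb E\big[((\hat\nu_t-\nu_t)F)^2\mid\mathcal H_{t-2}\big]\le C\,\mathrm{dist}(F)^2/N+CN^{-2p}\|F\|_\infty^2.\tag{5}$$

### C.2 Propagating the errors

Define $\bar f=f-\eta_Tf$, $h_t=Q_{t+1}\cdots Q_T1$, and $f_t=Q_{t+1}\cdots Q_T\bar f/h_t$. The function $f_{t-1}$ is obtained by applying to $f_t$ the Markov kernel with density

$$\frac{q_t(x,y)h_t(y)}{h_{t-1}(x)}\ge\kappa^{-2}\frac{h_t(y)}{\int h_t}.$$

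Each such step shrinks the oscillation by a factor $\varrho=1-\kappa^{-2}$ and does not enlarge the interval of values. Since $f_0=0$, it follows that $\|f_t\|_\infty\le2\varrho^{T-t}$.

Let $F_t=G_t\cdot h_t\circ\Gamma_t$ and $\bar F_t=G_t\cdot(h_tf_t)\circ\Gamma_t$. For $t<T$,

$$F_t(z)=\int G_t(z)\,q_{t+1}(\Gamma_t(z),y)\,h_{t+1}(y)\,dy,$$

and $\bar F_t$ has the same form with $h_{t+1}f_{t+1}$ in place of $h_{t+1}$. Set $A_t=\int h_{t+1}$ for $t<T$ and $A_T=1$. Then $F_t/A_t$ takes values in $[\kappa^{-2},\kappa^2]$.

Because $\mathrm{dist}$ is a seminorm, Minkowski's inequality and (5) bound the conditional root mean squares, given $\mathcal H_{t-2}$, of

$$(\hat\nu_t-\nu_t)F_t\ \text{ by }\ CA_t\varepsilon\qquad\text{and}\qquad(\hat\nu_t-\nu_t)\bar F_t\ \text{ by }\ CA_t\varrho^{\max(T-t-1,0)}\varepsilon.\tag{6}$$

**Filter.** Let $a_t=\hat\eta_t(h_tf_t)/\hat\eta_th_t$. Then $a_0=0$, $a_T=\hat\eta_Tf-\eta_Tf$, and $|a_t|\le2\varrho^{T-t}$. We also have $a_t=\hat\nu_t\bar F_t/\hat\nu_tF_t$ and $a_{t-1}=\nu_t\bar F_t/\nu_tF_t$. Hence

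$$a_t-a_{t-1}=\frac{(\hat\nu_t-\nu_t)\bar F_t-a_{t-1}(\hat\nu_t-\nu_t)F_t}{\hat\nu_tF_t}.$$

The denominator is at least $A_t/(2\kappa^2)$. Applying (6) and summing a geometric series gives $(\mathbb Ea_T^2)^{1/2}\le C\varepsilon$.

**Likelihood.** Let $\chi_t=(\hat\nu_t-\nu_t)F_t/\nu_tF_t$ and $Y_t=\prod_{i\le t}(1+\chi_i)$, with $Y_0=Y_{-1}=1$. Since $\nu_tF_t=\hat\eta_{t-1}h_{t-1}$ and $\hat\nu_tF_t=(\hat\nu_tG_t)\,\hat\eta_th_t$, the product telescopes to $Y_T=\hat Z_T/Z_T$.

We have $\mathbb E[\chi_t\mid\mathcal H_{t-1}]=0$ and $1/C\le1+\chi_t\le C$. By (6), $\mathbb E[\chi_t^2\mid\mathcal H_{t-2}]\le C\varepsilon^2$. Therefore

$$\mathbb EY_t^2-\mathbb EY_{t-1}^2=\mathbb E[Y_{t-1}^2\chi_t^2]\le C\,\mathbb E[Y_{t-2}^2\chi_t^2]\le C\varepsilon^2\,\mathbb EY_{t-1}^2.$$

Iterating proves the variance bound. For the logarithmic bound, Jensen's inequality gives one side. The other follows by summing the expectations in $\log(1+\chi_t)\ge\chi_t-\chi_t^2/(1+\chi_t)$. ∎

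### C.3 Proof of Cor. 1

By Lem. 1(b) and $M\le N$, we have $\varepsilon^2\le2B^2M^{-2r}/N$. Lem. 1(c) with $\alpha'=\alpha/(4p)$ gives $M\ge c(N/\log N)^{1/(1+\alpha')}$, which proves the error bound. The runtime follows from Thm. 1 and $k\le CN^\alpha$.

For fixed $D$, use Lem. 1(c) with exponent $1/\log_2N$. It gives $K=O(M\log^DN)$ and $k=O(\log^DN)$, and hence $M=\Omega(N/\log^{D+1}N)$. ∎

## D Proof of Thm. 3: Error and runtime of BALANCE

### D.1 A fast ridge solver

We adapt the regularized preconditioning chain of Dereziński & Sidford (2025) to sparse rows. The chain is built by leverage score sampling with decreasing regularization (Kapralov et al., 2014). The scores are estimated by random projection (Spielman & Srivastava, 2011).

**Lemma 2 (Sparse ridge solver).** Let $A$ have at most $6N$ rows, at most $N$ columns, and at most $k$ nonzero entries per row. Suppose $\|A\|_*\le\zeta$ for a known $\zeta\in[N,N^3]$. In time $k\zeta N^{o(1)}$ one can construct, and apply to a vector, a random symmetric operator $L$ such that $\|L-(I+AA^\top)^{-1}\|\le1/N$ with probability at least $1-N^{-3}$.

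*Proof.* For $0<a<b$ and $\delta\in(0,1)$, Chebyshev approximation gives a polynomial $\pi$ of degree $O(\sqrt{b/a}\log(2/\delta))$ with $|1-x\pi(x)|\le\delta$ on $[a,b]$. Consequently,

$$aH^{-1}\preceq Y\preceq bH^{-1}\quad\Longrightarrow\quad(1-\delta)H^{-1}\preceq\pi(YH)Y\preceq(1+\delta)H^{-1}.\tag{7}$$

Set $J=\lceil\sqrt{\log\zeta}\rceil$, $\rho=\zeta^{1/J}$, and $H_j=\rho^{2j}I+A^\top A$. For $j=J,\dots,0$ we construct symmetric operators $Y_j$ with

$$\tfrac13H_j^{-1}\preceq Y_j\preceq3H_j^{-1}.$$

Since $\|A\|\le\rho^J$, we may take $Y_J=\rho^{-2J}I$. Now suppose that $Y_{j+1}$ has been built.

*Estimating scores.* For the rows $a_i$ of $A$, let $\lambda_i=a_i^\top H_{j+1}^{-1}a_i$. If $g,g'$ are independent standard Gaussian vectors, then $y=Y_{j+1}(\rho^{j+1}g+A^\top g')$ has covariance within a factor $9$ of $H_{j+1}^{-1}$. Averaging $O(\log N)$ copies of $(a_i^\top y)^2$ thus estimates all $\lambda_i$ within a factor $18$, with probability at least $1-N^{-5}$. Let $p_i$ be probabilities proportional to these estimates.

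*Sampling rows.* In terms of the singular values $\sigma$ of $A$,

$$\sum_i\lambda_i=\sum_\sigma\frac{\sigma^2}{\sigma^2+\rho^{2j+2}}\le\zeta\rho^{-j-1}.$$

Since $H_{j+1}\preceq\rho^2H_j$, we get $a_i^\top H_j^{-1}a_i/p_i\le C\zeta\rho^{1-j}$. Draw $n_j=\lceil C\zeta\rho^{1-j}\log N\rceil$ independent indices with probabilities $p_i$, and let $\tilde H_j$ be the average of the matrices $\rho^{2j}I+a_ia_i^\top/p_i$. By (2), $\frac12H_j\preceq\tilde H_j\preceq\frac32H_j$ with probability at least $1-N^{-5}$. In that case,

$$\tfrac1{6\rho^2}\tilde H_j^{-1}\preceq Y_{j+1}\preceq\tfrac92\tilde H_j^{-1}.$$

By (7) with $\delta=\frac12$, the operator $Y_j=\pi(Y_{j+1}\tilde H_j)Y_{j+1}$ has the required accuracy for a polynomial $\pi$ of degree $O(\rho)$.

*Cost.* The rows sampled at levels $j$ and above touch at most $Jkn_j$ columns. By induction, $Y_j$ preserves the span of those coordinates and acts as a known scalar on the rest. The time $t_j$ to apply it on those coordinates satisfies $t_J=0$ and $t_j\le C\rho(t_{j+1}+Jkn_j)$. The product $\rho^jn_j$ has the same order at every level, so

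$$t_j\le C^JJ^2\rho^2k\zeta\log N=k\zeta N^{o(1)}.$$

The construction uses $O(J\log N)$ such applications and products with $A$ or $A^\top$.

Finally, apply (7) to $Y_0$ and $H_0$ with $\delta=1/N$ to obtain an operator $Y$, and set $L=I-AYA^\top$. The claim follows from $(I+AA^\top)^{-1}=I-AH_0^{-1}A^\top$ and $\|AH_0^{-1}A^\top\|\le1$. ∎

### D.2 Size, unbiasedness, and runtime

Lem. 1(c) gives $S\le C$, $k\le CM^\alpha$, and $M\ge cN^{1-\alpha}$.

Each update preserves the total weight $N$ and multiplies a free weight by a factor in $[\frac12,\frac32]$. HALVE therefore returns at most $N$ free cells, $N$ cells of weight at least one, and one merged cell. All of its output weights are at most $2$, and every call receives at most $6N$ cells.

Each update is an odd function of $g$, even if the solver fails. The merge and the final sampling are unbiased, and bisection does not change the represented measure. Hence $\sum_iw_i\bar F_i$ is a bounded martingale for every bounded $F$. This proves unbiasedness once we show that HALVE terminates.

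The block of $A$ for $W_\ell$ has at most $2^{|\ell|}$ columns, and its rows have squared norm at most $M2^{-|\ell|}$. Its nuclear norm is thus at most $\sqrt{6NM}\le3N$. So Lem. 2 applies with $\zeta=3kN$, and one iteration takes $k^2N^{1+o(1)}$ time.

Suppose the solver succeeds. Since $\operatorname{rank}A\le N/4$, the operator $L$ has at least $3N/4$ eigenvalues above $\frac12$, and $\|L\|\le2$. Therefore

$$\mathbb E\|y\|^2=\|PL\|_F^2\ge3N/16-4\ge N/8.$$

Each $y_i$ is Gaussian with variance at most $4$, so $\mathbb E[\|y\|^2/\tau^2]\le CN\log^2N$. Cauchy–Schwarz then gives $\mathbb E[\tau^2\|y\|^2]\ge cN/\log^2N$.

Consider the potential $\sum_i\log w_i$ over the cells that are free when HALVE starts. It stays in an interval of length $O(N\log N)$. Since $\log(1+x)\le x-x^2/4$ for $|x|\le\frac12$, its conditional mean falls by at least $cN/\log^2N$ when the solver succeeds. It does not rise when the solver fails. By optional stopping, HALVE makes $O(\log^3N)$ iterations in expectation.

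BALANCE calls HALVE $O(k\log N)$ times. Its expected runtime is therefore $O(ND)+k^3N^{1+o(1)}\le C(ND+N^{1+4\alpha})$.

### D.3 Variance

Scale so that $\|F\|_{1,\infty}=1$. For $p=1$ and $j\ge1$, each value of $\Pi_jf$ is half the difference of two adjacent interval averages, so $\|\Pi_jf\|_\infty\le2^{-j}\|f'\|_\infty$. Applying this in each coordinate gives

$$\|\Pi_\ell F\|_\infty\le\prod_{j\in v(\ell)}\gamma_j2^{-\ell_j}\le\min\big(2^{-|\ell|},1/\omega(\ell)\big).$$

For a constant $|a|\le1$, write the projection of $F-a$ onto $V$ as $\theta^\top\psi$. Then

$$\|F-a-\theta^\top\psi\|_\infty\le\sum_{\omega(\ell)>M}\frac1{\omega(\ell)}\le SM^{\alpha-1},\qquad \|\theta\|^2=\sum_{\ell\in\Lambda}\frac{4^{|\ell|}}M\|\Pi_\ell(F-a)\|^2\le\frac{4k}M.\tag{8}$$

One iteration changes $\sum_iw_i\bar F_i$ by $\tau g^\top Lh$. Here $h_i=w_i(\bar F_i-a)$ and $a=\sum_iw_i^2\bar F_i/\sum_iw_i^2$, with indices ranging over the free cells. If the solver succeeds, the second moment of this change is at most

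$$\tfrac14\|Lh\|^2\le h^\top(I+AA^\top)^{-1}h+\frac{\|h\|^2}{N^2}=\min_\theta\big(\|h-A\theta\|^2+\|\theta\|^2\big)+\frac{\|h\|^2}{N^2}.$$

By (8), this is at most $C(NM^{2\alpha-2}+k/M+1/N)\le CN^{-1+4\alpha}$. The change never exceeds $N$ in magnitude, so solver failure adds at most $1/N$. Each merge changes the sum by $O(N^{-2})$.

Every function in $V$ is constant on each final cell, and $\sum_iw_i^2\le2N$. By (8), the final sampling adds variance at most $CNM^{2\alpha-2}$.

Martingale increments are orthogonal, and the expected total number of iterations is $O(k\log^4N)$. The total variance is thus at most $CN^{-1+6\alpha}$. Dividing by $N^2$ proves the theorem. ∎

## E Proof of Thm. 4: Filtering guarantees for BALANCE

For any bounded $g$, telescoping gives the martingale decomposition

$$\hat Z_{t'}\hat\eta_{t'}g-Z_{t'}\eta_{t'}g=\sum_{t\le t'}\hat Z_{t-1}(\hat\nu_t-\nu_t)F^g_{t,t'}.$$

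Let $v_t=\mathbb E(\hat Z_t/Z_t)^2$. Taking $g=1$ and applying Thm. 3 conditionally at each step gives $v_{t'}\le1+\varepsilon^2\sum_{t\le t'}v_{t-1}$. By induction, $v_{t'}\le(1+\varepsilon^2)^{t'}$, which proves the first claim.

Taking $g=\bar f$ gives $\mathbb E(\hat Z_T\hat\eta_T\bar f/Z_T)^2\le(1+\varepsilon^2)^T-1$ in the same way. The second claim follows from $|\bar f|\le2$ and

$$\hat\eta_T\bar f=\frac{\hat Z_T}{Z_T}\hat\eta_T\bar f+\Big(1-\frac{\hat Z_T}{Z_T}\Big)\hat\eta_T\bar f.\qquad∎$$

## F Proof of Thm. 5: Lower bounds

Fix a nonzero smooth function $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$, and let $m=8N$. For independent uniform signs $\sigma_{t,i}$, set

$$\Gamma_t(x,u)=u,\qquad G_t(x,u)=g_t(u)=1+am^{-r}\sum_{i=1}^m\sigma_{t,i}\,\varphi(mu-i+1).$$

Then $q_t(x,y)=g_t(y)$. For a sufficiently small $a=a(r)\le\frac18$, every such model lies in the stated class.

It suffices to bound the average risk of a deterministic algorithm. We may tell it the sign of each interval that it queries. Given its transcript, the remaining signs are independent and uniform. All moments below are conditional on the transcript.

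**Part (a).** Let $W_t=1/\int g_t$ and $W=\prod_tW_t=1/Z_T$. The smallest possible value of $\mathbb E(\hat Z_TW-1)^2$ is $1-(\mathbb EW)^2/\mathbb EW^2$. The $W_t$ are independent, and $\int g_t\in[\frac78,\frac98]$. Hence

$$\frac{\mathbb EW^2}{(\mathbb EW)^2}=\prod_t\Big(1+\frac{\mathrm{Var}\,W_t}{(\mathbb EW_t)^2}\Big)\ge1+c\sum_t\mathrm{Var}\Big(\int g_t\Big).$$

At least $7NT$ signs are unrevealed, and each contributes $cm^{-2r-2}$ to the last sum. The risk is therefore at least $x/(1+x)$ with $x=cTN^{-1-2r}$.

**Part (b).** Here $\eta_Tf=\int ug_T(u)\,du/\int g_T$, which lies in $[\frac38,\frac58]$. At least $N$ of the $2N$ intervals in $[0,\frac14]$ are unrevealed. Changing the sign of one of them from $-1$ to $+1$ changes $\eta_Tf$ by

$$\frac{\int(g_T^+-g_T^-)(u)\,(u-\eta_T^-f)\,du}{\int g_T^+}\le-cm^{-r-1},$$

whatever the other signs are. The superscripts indicate the two values of the sign. Thus $|\mathbb E[\sigma_{T,i}\,\eta_Tf]|\ge cm^{-r-1}$ for at least $N$ unrevealed signs. These signs are orthonormal and centered, so Bessel's inequality gives

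$$\mathrm{Var}(\eta_Tf)\ge cNm^{-2r-2}\ge c_rN^{-1-2r}.$$

This conditional variance bounds the MSE of every estimator from below. ∎
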